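# Two-Sample Rank Testing from Multiway Comparisons: The Local Minimax Power Envelope at Evenly Spread Scores

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how small a change in the rank of one of $n$ items can be detected from two independent samples of multiway comparisons. We use the Luce model with bounded scores and bounded choice sets. The comparison graphs are fixed, with a spectral gap, degrees at least $(\log n)^{10}$, and mild conditions on degree ratios and repeated pairs. Tests must keep their asymptotic level over the whole null hypothesis. Power is assessed where the scores near the item are evenly spread and the number $\nu_i$ of competitors per standard error in sample $i$ grows polynomially in $n$.

In this setting, the local minimax power is that of testing $|\Delta|\le b$ from one observation $N(\Delta,s^2)$. Here $\Delta$ is the change in rank, $s$ comes from the uncertainty in the item's own scores, and $b=\pi\sum_{i=1}^2\nu_i/\sqrt{\log\nu_i}$. The term $b$ arises because evenly spread scores cannot be distinguished from scores grouped in tiers of near ties. We construct a test that attains this envelope above $b$, and obtain the optimal length of a confidence interval for one rank, including its constant. In the same local minimax sense, tests built from simultaneous pairwise statements, such as that of Fan, Lou, Wang and Yu, need a change larger by at least a factor of order $\sqrt{\log n}$. For a heavily compared item the factor is at least of order $\log n$.

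## 1 Introduction

Rankings of journals, products, players and language models are published repeatedly, and readers want to know whether an item has really moved. The data behind such rankings are often choices from small sets of alternatives. In the model of Luce (1959), item $k$ has a score $\theta_k$ and is chosen from a set $A$ with probability $e^{\theta_k}/\sum_{j\in A}e^{\theta_j}$.

Fan, Lou, Wang and Yu (2023), henceforth FLWY, developed inference for this model on fixed comparison graphs and introduced the two-sample problem for ranks. To test whether item $m$ has the same rank in two samples, they build a confidence interval for each rank and reject when the intervals are disjoint. The empirical size of this test is zero in all of their simulations, which suggests that power is being lost. We determine how much of it can be recovered when item $m$ has many close competitors.

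### 1.1 Related literature

Gao, Shen and Zhang (2023) obtained limit distributions and rank intervals for pairwise comparisons, and Fan et al. (2025) treated multiway comparisons. Han, Luo and Xu (2026) and Yang and Ma (2026) studied score estimation on general graphs. Rastogi et al. (2022) tested whether two comparison samples have the same distribution. Equality of one rank is a much larger null hypothesis, because every score is allowed to change.

Near ties invalidate the naive bootstrap for ranks (Hall and Miller, 2009; Xie, Singh and Zhang, 2009). The usual remedy is to make simultaneous statements about score differences and then count the items shown to be better or worse. This is the approach of Al Mohamad, Goeman and van Zwet (2022), Mogstad et al. (2024) and FLWY, and more recently of Li, Simchi-Levi and Sun (2026) and Xia and Gu (2026). Al Mohamad et al. note that their intervals are optimal among those derived from equal-width intervals for differences. We are not aware of an earlier power envelope over all tests of a change in rank.

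It is known that effects can be counted without being identified. Jin (2008) and Cai and Jin (2010) used Fourier methods to estimate the proportion of nonzero normal means. Brennan, Vinayak and Jamieson (2020) bounded the number of means above a threshold. Logarithmic resolution is familiar from Gaussian deconvolution (Fan, 1991). The critical values we use for an estimator with bounded bias are due to Donoho (1994); see also Imbens and Manski (2004) and Ignatiadis and Wager (2022).

### 1.2 Motivations and Contributions

The results below assume bounded scores and well-connected graphs (Assumption 4.1). Statements about power and length also assume that the scores near item $m$ are dense and evenly spread, with a stable mix of standard errors (Definition 2.1). All lower bounds are local minimax: they hold at some nearby configuration that is also evenly spread.

#### 1.2.1 The power envelope

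Suppose that sample $i$ has $\lambda_i$ items per unit of score near item $m$. Let $\nu_i$ be $\lambda_i$ times their average standard error, and let $\sigma_{im}$ be the standard error of item $m$. Put
$$
s=\sqrt{\lambda_1^2\sigma_{1m}^2+\lambda_2^2\sigma_{2m}^2},\qquad b=\frac{\pi\nu_1}{\sqrt{\log\nu_1}}+\frac{\pi\nu_2}{\sqrt{\log\nu_2}} .
$$
Theorem 4.2 shows that no test has nontrivial asymptotic power against a change of at most $(1-\epsilon)b$ places. Against a change $|\Delta|\ge(1+\epsilon)b$, the best asymptotic power is
$$
\mathbb P\{|sZ+\Delta|>q_\alpha(s,b)\},
$$
where $Z\sim N(0,1)$ and $q_\alpha(s,b)$ is the $1-\alpha$ quantile of $|sZ+b|$. Our test attains this power without knowing $\lambda_i$ or $\nu_i$, and its level does not depend on the scores being evenly spread.

#### 1.2.2 The room for improvement

Theorem 4.3 shows that tests of the FLWY type have trivial power below $\sum_i\nu_i\sqrt{2\log\nu_i}$, whatever estimator or multiplicity correction they use.

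**Example 1.1.** In each of two seasons, every pair of players meets once, except that player $m$ meets each opponent $R$ times, with $1\le R=o(n)$. The scores form an equally spaced grid on $[-2,2]$, and the score of $m$ tends to zero. Write $n_0=n/\tanh 1$. Changes in rank are detected as follows, up to factors $1+o(1)$.

| Test | Detection of a change $\Delta$ |
|---|---|
| Any test of the FLWY type, any $R$ | Trivial power below $\sqrt{n_0\log n}$ |
| Optimal test, $R=1$ | Power of a two-sided $z$-test with standard deviation $\sqrt{n_0/2}$ |
| Optimal test, $R/\log n\to\infty$ | Trivial power below $\pi\sqrt{2n_0/\log n}$, and power one above it |

Extra games for player $m$ therefore help until $R$ exceeds the order of $\log n$. Beyond that point the limit is set by the other players.

#### 1.2.3 Theoretical contributions

The lower bound moves the scores of the close competitors onto lattices through $\theta_m$. We show that this is undetectable when the spacing is slightly less than $2\pi/\sqrt{\log\nu}$ standard errors. The difficulty is that these competitors may be compared mainly with one another, so the likelihood does not factor. We modify them in groups and embed each group in a product experiment with asymptotically the same information.

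The upper bound deconvolves Beurling's majorant of a step function. Its excess area is $\pi$, which matches the lattice construction.

### 1.3 Roadmap and notations

Section 2 sets up the problem, Section 3 gives the procedure, and Section 4 states the results. Section 5 discusses limitations. All proofs are in the appendices.

We write $L=\log n$ and fix $\alpha\in(0,1/4)$. Limits are taken as $n\to\infty$. The constants $c,C$ may depend on the constants in the assumptions. We write $x\asymp y$ if $x/y$ is bounded away from zero and infinity, and $x\sim y$ if $x/y\to1$. The function $q_\alpha$ is continuous and positively homogeneous on $[0,\infty)^2$, with $q_\alpha(0,b)=b$.

## 2 Multiway Comparison Model and the Testing Problem

### 2.1 The choice model

A sample consists of fixed sets $A_l\subset[n]$, $l\in\mathcal D$, with $2\le|A_l|\le M$, and independent winners $c_l$ satisfying
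$$
\mathbb P_\theta(c_l=k)=p_{lk}(\theta)=\frac{1(k\in A_l)\,e^{\theta_k}}{\sum_{j\in A_l}e^{\theta_j}} .
$$
The parameter space is $\Theta=\{\theta\in\mathbb R^n:\max_k\theta_k-\min_k\theta_k\le\kappa\}$. Both $M$ and $\kappa$ are fixed. We do not center $\theta$, since a common shift changes neither the law nor the ranks.

Let $d_k$ be the number of comparisons containing $k$, let $d_{jk}$ be the number containing both $j$ and $k$, and let $N=\min_kd_k$. Define
$$
r_m(\theta)=1+\#\{k:\theta_k>\theta_m\},\qquad \sigma_k(\theta)=\Big\{\sum_lp_{lk}(1-p_{lk})\Big\}^{-1/2}\asymp d_k^{-1/2}.
$$

### 2.2 Two-sample tests

We observe two independent samples on the same items, possibly with different graphs. Their scores are $\theta_{[1]},\theta_{[2]}\in\Theta$, and $\Delta=r_m(\theta_{[1]})-r_m(\theta_{[2]})$.

A test of $H_0:\Delta=0$ is *honest* if its rejection probability is at most $\alpha+o(1)$ uniformly over $H_0$. An interval for one rank is honest if its coverage is at least $1-\alpha-o(1)$ uniformly over $\Theta$. Randomization is allowed.

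A *pairwise test* declares, for each sample $i$, a set $C_i^+$ of items to be strictly better than $m$ and a disjoint set $C_i^-$ to be strictly worse. All declarations must be simultaneously correct with probability at least $1-\alpha-o(1)$, uniformly over $\Theta^2$. The test rejects when the two intervals $[1+|C_i^+|,\,n-|C_i^-|]$ are disjoint. The test in Section 3.5 of FLWY has this form whenever its bootstrap intervals attain their nominal level uniformly.

### 2.3 Evenly spread scores

Set $h=(NL)^{-1/2}$ and $w=L^2N^{-1/2}$.

**Definition 2.1.** Let $\lambda=\lambda_n$ satisfy $\lambda h\ge n^c$ for some $c>0$, and let $F$ be a distribution with compact support in $(0,\infty)$. Consider a sequence of score vectors with $\limsup(\max_k\theta_k-\min_k\theta_k)<\kappa$. It is *regular* with density $\lambda$ and profile $F$ if the following hold for each fixed $K$, with $W=[\theta_m-Kw,\theta_m+Kw]$.

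- (R1) $d_k=O(N)$ uniformly over $k\ne m$ with $\theta_k\in W$.
- (R2) $\#\{k\ne m:\theta_k\in J\}=\lambda|J|+o(\lambda h)$ uniformly over intervals $J\subset W$.
- (R3) For each Lipschitz $f$, uniformly over intervals $J\subset W$ with $|J|\le h$,
$$
\sum_{k\ne m:\,\theta_k\in J}f(\sqrt N\sigma_k)=\lambda|J|\int f\,dF+o(\lambda h).
$$

Condition (R3) permits unequal standard errors, provided that their distribution is stable near $\theta_m$. The definition puts no upper bound on $d_m$ and no spacing condition on distant scores. For a regular sequence, put
$$
\nu=\frac{\lambda}{\sqrt N}\int v\,dF(v),\qquad s=\lambda\sigma_m,\qquad b=\frac{\pi\nu}{\sqrt{\log\nu}} .\tag{2.1}
$$
By (R2), $\lambda w=O(n)$. Hence $\log\nu\asymp L$ and $b\asymp\lambda h$. With two samples we attach a subscript $i$ to these quantities, and write $s=(s_1^2+s_2^2)^{1/2}$ and $b=b_1+b_2$.

A *neighbor* of a regular sequence $\theta^0$ is a regular sequence $\theta$ with the same $\lambda$ and $F$ and with $\|\theta-\theta^0\|_\infty\le w$. Under our assumptions $w\to0$, so the quantities in (2.1) agree for neighbors up to factors $1+o(1)$.

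## 3 Rank Testing Methodology

From each sample we compute a rank estimate $\hat r$, a standard error $\hat s$ and a bias bound $\hat b$.

### 3.1 Screening and score estimation

Place each comparison in a pilot set $\mathcal D_0$ independently with probability $1/L$. Let $\tilde\theta$ maximize the pilot likelihood. If no maximizer exists, or a later step is undefined, return $(\hat r,\hat s,\hat b)=(0,0,n)$. Define
$$
S=\{k\ne m:|\tilde\theta_k-\tilde\theta_m|\le w\},\qquad r^\circ=1+\#\{k:\tilde\theta_k>\tilde\theta_m+w\}.
$$
If $|S|\le L^{11}$, return $(r^\circ+|S|/2,\,0,\,|S|/2)$. Otherwise compute
$$
\hat\sigma_k^{-2}=\sum_{l\in\mathcal D_k}p_{lk}(\tilde\theta)\{1-p_{lk}(\tilde\theta)\},\qquad
\hat\theta_k=\tilde\theta_k+\hat\sigma_k^2\sum_{l\in\mathcal D_k}\{1(c_l=k)-p_{lk}(\tilde\theta)\}.\tag{3.1}
$$
Here $\mathcal D_k$ is the set of non-pilot comparisons containing $k$, with the following adjustment for item $m$.

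- If $d_m<NL^3$, remove the comparisons containing $m$ from every $\mathcal D_k$ with $k\ne m$.
- If $d_m\ge NL^3$, remove nothing, and replace (3.1) for $k=m$ by $\hat\theta_m=\tilde\theta_m$ and $\hat\sigma_m=0$.

In both cases $\hat\theta_m$ is independent of the other estimates, given the pilot sample.

### 3.2 Counting the better items

We use the following rescaled form of Beurling's function (Vaaler, 1985, Lemma 5 and Theorem 6). Let
$$
g(u)=\frac{u(1-|u|)(\cot\pi u+\mathrm i)}{2}+\frac{|u|}{2\pi},\qquad G(x)=1+\int_{-1}^1g(u)\frac{e^{\mathrm iux}-1}{\mathrm iu}\,du .
$$
Then $g$ is bounded, $G$ is real, and
$$
0\le G(x)-1(x\ge0)\le\frac{C}{1+x^2},\qquad\int_{\mathbb R}\{G(x)-1(x\ge0)\}\,dx=\pi.\tag{3.2}
$$

Put $T=\{\log(|S|/L^{10})\}^{1/2}$ and $\delta=L^{-3/4}N^{-1/2}$, and define the real function
$$
\psi(x)=1+\int_{-1}^1g(u)\frac{e^{T^2u^2/2+\mathrm iTux}-1}{\mathrm iu}\,du .
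$$
It satisfies $\mathbb E\psi(x+Z)=G(Tx)$. Upper and lower estimates for the rank of a score $t$ are
$$
U^+(t)=r^\circ+\sum_{k\in S}\psi\Big(\frac{\hat\theta_k-t+\delta}{\hat\sigma_k}\Big),\qquad
U^-(t)=r^\circ+\sum_{k\in S}\Big\{1-\psi\Big(\frac{t+\delta-\hat\theta_k}{\hat\sigma_k}\Big)\Big\}.
$$

### 3.3 The test and the confidence interval

Let $\hat\lambda=|S|/(2w)$, and let $\hat J$ be the interval with center $\tilde\theta_m$ and radius $L^{3/4}d_m^{-1/2}+\delta$. On $\hat J$ we enclose the two curves between lines of slope $-\hat\lambda$, with intercepts
$$
a^+=\max_{t\in\hat J}\{U^+(t)+\hat\lambda t\},\qquad a^-=\min_{t\in\hat J}\{U^-(t)+\hat\lambda t\}.
$$
Return
$$
\hat r=\frac{a^++a^-}{2}-\hat\lambda\hat\theta_m,\qquad\hat s=\hat\lambda\hat\sigma_m,\qquad\hat b=\frac{|a^+-a^-|}{2}+2\hat\lambda\delta .
$$
These outputs are unchanged by a shift of $\tilde\theta$. Uneven spacing of the scores is absorbed into $\hat b$.

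The two-sample test rejects when
$$
|\hat r_1-\hat r_2|>q_\alpha\Big(\sqrt{\hat s_1^2+\hat s_2^2},\ \hat b_1+\hat b_2\Big).\tag{3.3}
$$
The one-sample interval is
$$
\hat r\pm q_\alpha(\hat s,\hat b).\tag{3.4}
$$

## 4 Theoretical Justifications

Every comparison graph in this section satisfies the following condition.

**Assumption 4.1.** For constants $c_0,C_0>0$:

- (a) $N\ge L^{10}$ and $\max_kd_k\le n^{C_0}N$.
- (b) $d_{jk}\le d_jd_k/(NL^4)$ for all $j\ne k$.
- (c) $\sum_{j<k}d_{jk}(x_j-x_k)^2\ge c_0\min_a\sum_kd_k(x_k-a)^2$ for all $x\in\mathbb R^n$.

For bounded scores and weights, this follows from the fixed-graph assumptions of FLWY. They require comparable degrees, a spectral gap, and $\max_{j\ne k} d_{jk}\sqrt{n\log n}=o(N)$. Assumption 4.1 also allows polylogarithmic degrees, and it allows one item, such as a no-purchase option, to appear in every comparison.

### 4.1 Normal approximation for the rank estimate

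**Theorem 4.1.** *Under Assumption 4.1, one can write*
$$
\hat r=r_m(\theta)+B+\hat sZ_n,
$$
*where $B,\hat s,\hat b$ are measurable with respect to a $\sigma$-field $\mathcal F$ and the following hold.*

*(i) Uniformly over $\Theta$, with probability $1-o(1)$, we have $|B|\le\hat b$ and the law of $Z_n$ given $\mathcal F$ is within Kolmogorov distance $o(1)$ of $N(0,1)$.*

*(ii) Along every regular sequence, $B$, $\hat s-s$ and $\hat b-b$ are all $o_P(s+b)$.*

### 4.2 The power envelope

Consider a pair of regular sequences with $\Delta=O(s+b)$. After passing to a subsequence, we may suppose that
$$
\frac{(s,b,|\Delta|)}{s+b}\longrightarrow(s_*,b_*,\Delta_*).\tag{4.1}
$$
Put $\beta_*=\mathbb P\{|s_*Z+\Delta_*|>q_\alpha(s_*,b_*)\}$. We exclude the single case $s_*=0$, $\Delta_*=b_*$, at which this expression is discontinuous.

**Theorem 4.2.** *Under Assumption 4.1, the test (3.3) is honest. For every regular pair as above, the following hold.*

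*(i) The power of (3.3) tends to $\beta_*$.*

*(ii) For every honest test, there is a pair of neighbors with absolute rank difference $|\Delta|+o(s+b)$ along which*
$$
\limsup\ \mathbb P(\text{reject})\le\begin{cases}\alpha,&\Delta_*<b_*,\\ \beta_*,&\Delta_*\ge b_*.\end{cases}
$$

A test that ignores the data attains the first bound, and (3.3) attains the second. The local minimax power is therefore $\max(\alpha,\beta_*)$.

**Remark 4.1.** If $d_m=o(N\log n)$ in both samples, then $b_*=0$ and the envelope is that of a two-sided $z$-test. This covers all graphs allowed by FLWY. If $d_m/(N\log n)\to\infty$ in both samples, then $s_*=0$ and $b$ is a sharp detection threshold.

**Remark 4.2.** The proof of (ii) uses Assumption 4.1 only through $N\ge L^{10}$. It also applies when the level is required only at score vectors without ties.

**Theorem 4.3.** *Under Assumption 4.1, let a regular pair satisfy*
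$$
|\Delta|\le(1-\epsilon)\sum_{i=1}^2\nu_i\sqrt{2\log\nu_i}
$$
*for a fixed $\epsilon>0$. Every pairwise test has power at most $\alpha+o(1)$ along some pair of neighbors with rank difference $\Delta+o(b)$.*

The ratio of this threshold to $s+b$ has order $\sqrt{\log n}$ when $d_m\asymp N$ in both samples. It has order $\log n$ when $d_m\ge N\log n$ in both.

**Remark 4.3.** In Example 1.1, take $\kappa>4$. We have $N=n-2+R$ and $d_m=R(n-1)$, so (a) and (b) hold for large $n$. Condition (c) holds with $c_0=1$, as one sees by taking $a$ to be the mean of $(x_k)_{k\ne m}$. The scores are regular with $\lambda=(n-1)/4$, and $\sigma_k^{-2}\sim(n/4)\tanh1$ for the competitors near $m$. Thus
$$
\nu_i\sim\sqrt{n_0}/2,\qquad s\sim\sqrt{n_0/(2R)},\qquad b\sim\pi\sqrt{2n_0/\log n},
$$
which gives the table.

### 4.3 Optimal length of one-sample intervals

**Theorem 4.4.** *Under Assumption 4.1, the interval (3.4) is honest. Let $\theta^0$ be regular, with $(s,b)/(s+b)\to(s_*,b_*)$.*

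*(i) Along every neighbor of $\theta^0$, the half-length of (3.4) is $\{q_\alpha(s_*,b_*)+o_P(1)\}(s+b)$.*

*(ii) Suppose that an honest interval has half-length at most $x(s+b)$ with probability tending to one along every neighbor, where $x$ is a constant. Then $x\ge q_\alpha(s_*,b_*)$.*

The optimal length is thus $2\Phi^{-1}(1-\alpha/2)\lambda\sigma_m$ when $d_m=o(N\log n)$, and $2\pi\nu/\sqrt{\log\nu}$ when $d_m/(N\log n)\to\infty$.

## 5 Conclusion and Discussion

At regular scores, two things limit the detection of a change in rank. One is the error in the item's own scores. The other is the possibility of an undetectable tier of near ties around it. The power envelope combines them exactly, and it shows that the multiplicity correction in pairwise tests is not an intrinsic cost of the problem.

The results are first-order limits in which $\sqrt{\log\nu}$ must be large, and the tuning in Section 3 was chosen to simplify the proofs. We make no claim of improvement for lists of a few dozen items. Finite-sample calibration, items with few close competitors, and the exact envelope for equality of two top-$K$ sets are not addressed here.

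## References

Al Mohamad, D., Goeman, J. J. and van Zwet, E. W. (2022). Simultaneous confidence intervals for ranks with application to ranking institutions. *Biometrics* 78.

Brennan, J., Vinayak, R. K. and Jamieson, K. (2020). Estimating the number and effect sizes of non-null hypotheses. *ICML*.

Cai, T. T. and Jin, J. (2010). Optimal rates of convergence for estimating the null density and proportion of nonnull effects in large-scale multiple testing. *Ann. Statist.* 38.

Donoho, D. L. (1994). Statistical estimation and optimal recovery. *Ann. Statist.* 22.

Fan, J. (1991). On the optimal rates of convergence for nonparametric deconvolution problems. *Ann. Statist.* 19.

Fan, J., Lou, Z., Wang, W. and Yu, M. (2023). Spectral ranking inferences based on general multiway comparisons. arXiv:2308.02918.

Fan, J., Lou, Z., Wang, W. and Yu, M. (2025). Ranking inferences based on the top choice of multiway comparisons. *J. Amer. Statist. Assoc.* 120.

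Gao, C., Shen, Y. and Zhang, A. Y. (2023). Uncertainty quantification in the Bradley–Terry–Luce model. *Inf. Inference* 12.

Hall, P. and Miller, H. (2009). Using the bootstrap to quantify the authority of an empirical ranking. *Ann. Statist.* 37.

Han, R., Luo, Y. and Xu, Y. (2026). Bradley–Terry model under general comparison graphs. arXiv:2610.06237.

Ignatiadis, N. and Wager, S. (2022). Confidence intervals for nonparametric empirical Bayes analysis. *J. Amer. Statist. Assoc.* 117.

Imbens, G. W. and Manski, C. F. (2004). Confidence intervals for partially identified parameters. *Econometrica* 72.

Jin, J. (2008). Proportion of non-zero normal means: universal oracle equivalences and uniformly consistent estimators. *J. R. Stat. Soc. B* 70.

Li, J., Simchi-Levi, D. and Sun, W. W. (2026). Low rank for rank: uncertainty-aware task-specific LLM ranking under sparse pairwise comparisons. arXiv:2605.29395.

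Lovász, L. (1966). On decomposition of graphs. *Studia Sci. Math. Hungar.* 1.

Luce, R. D. (1959). *Individual Choice Behavior*. Wiley.

Madiman, M. and Barron, A. (2007). Generalized entropy power inequalities and monotonicity properties of information. *IEEE Trans. Inform. Theory* 53.

Mogstad, M., Romano, J. P., Shaikh, A. M. and Wilhelm, D. (2024). Inference for ranks with applications to mobility across neighbourhoods and academic achievement across countries. *Rev. Econ. Stud.* 91.

Rastogi, C., Balakrishnan, S., Shah, N. B. and Singh, A. (2022). Two-sample testing on ranked preference data and the role of modeling assumptions. *J. Mach. Learn. Res.* 23.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12.

Vaaler, J. D. (1985). Some extremal functions in Fourier analysis. *Bull. Amer. Math. Soc.* 12.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

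Xia, X. and Gu, J. (2026). Differentially private statistical inference for rankings from pairwise comparisons. arXiv:2611.13485.

Xie, M., Singh, K. and Zhang, C.-H. (2009). Confidence intervals for population ranks in the presence of ties and near ties. *J. Amer. Statist. Assoc.* 104.

Yang, Y. and Ma, C. (2026). Graph-monotone entrywise guarantees for MLE and Rank Centrality on general comparison graphs. arXiv:2610.09030.

## A Proofs for the Proposed Procedure

The pilot sample consists of $\mathcal D_0$ and its outcomes. Let $\bar\theta_k$ be the conditional mean of $\hat\theta_k$ given the pilot sample. For each item to which (3.1) applies, put $X_k=(\hat\theta_k-\bar\theta_k)/\hat\sigma_k$.

We use two elementary facts. The second derivatives of $p_{lk}$ are bounded, and replacing $\theta$ by $\theta+x$ changes $p_{lk}(1-p_{lk})$ by a factor $e^{O(\|x\|_\infty)}$.

### A.1 Accuracy of the score estimates

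**Lemma A.1.** *Uniformly over $\Theta$, with probability $1-o(1)$, the pilot maximizer exists and has a translate for which:*

*(i) $\|\tilde\theta-\theta\|_\infty\le CL/\sqrt N$ and $\theta_m\in\hat J$;*

*(ii) $|\bar\theta_k-\theta_k|\le\delta$ for every $k$;*

*(iii) whenever (3.1) applies, $\hat\sigma_k=\sigma_k\{1+O(1/L)\}$ and $X_k$ has conditional variance $1+O(L^{-4})$.*

**Proof.** *Step 1: the split.* Let $p_l=(p_{lk}(\theta))_k$ and $H_l=\operatorname{diag}(p_l)-p_lp_l^\top$. Then
$$
x^\top H_lx=\sum_{j<k}p_{lj}p_{lk}(x_j-x_k)^2\asymp\max_{j,k\in A_l}(x_j-x_k)^2.\tag{A.1}
$$
Write $H_{\mathcal D}=\sum_{l\in\mathcal D}H_l$ and $H=\sum_{l\in\mathcal D_0}H_l$. Assumption 4.1(c) gives $H_l\preceq(C/N)H_{\mathcal D}$.

Consider independent positive semidefinite matrices of dimension at most $n$ and norm at most $\eta$, whose means sum to the identity. By the matrix Chernoff inequality (Tropp, 2012), their sum has least eigenvalue at least $1/2$, except with probability at most $ne^{-1/(8\eta)}$. We apply this on the range of $H_{\mathcal D}$ with $\eta=CL/N$, and apply the scalar Chernoff bound to the degrees. With probability $1-o(1)$, we have $H\succeq H_{\mathcal D}/(2L)$ and every pilot degree lies in $[d_k/(2L),2d_k/L]$. Fix such a split.

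*Step 2: inverting $H$.* Let $D=\operatorname{diag}(H)$, so that $D_{kk}\asymp d_k/L$. The matrix $P=I-D^{-1}H/2$ is stochastic and reversible, with stationary law $\varpi_k\propto D_{kk}$. Its nontrivial eigenvalues lie in $[0,1-c]$, and $\min_k\varpi_k\ge n^{-C}$. Using the Moore–Penrose inverse, define
$$
\Gamma=D^{-1/2}(D^{-1/2}HD^{-1/2})^+D^{-1/2}.
$$
Then $\Gamma H\Gamma=\Gamma\preceq CD^{-1}$, and $H\Gamma x=x$ for $x\perp\mathbf 1$. Since $\Gamma D=\frac12\sum_{j\ge0}(P^j-\mathbf 1\varpi^\top)$,
$$
\|\Gamma D\|_{\infty\to\infty}\le\sum_{j\ge0}\min\{1,n^C(1-c)^j\}\le CL.\tag{A.2}
$$

Let $\xi_k=\sum_{l\in\mathcal D_0}\{1(c_l=k)-p_{lk}(\theta)\}$. By Hoeffding's inequality and (A.1), for each fixed vector $\mu$ the variable $\mu^\top\Gamma\xi$ is sub-Gaussian with variance proxy
$$
C\mu^\top\Gamma H\Gamma\mu\le CL\sum_j\mu_j^2/d_j.\tag{A.3}
$$
Hence, with probability $1-o(1)$, we have $\|\Gamma\xi\|_\infty\le C_1L/\sqrt N$ and $|(\Gamma\xi)_m|\le L^{3/5}d_m^{-1/2}$.

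*Step 3: the pilot estimator.* The likelihood equation at $\theta+x$ is $Hx=\xi-\mathcal R(x)$, where $\mathcal R(x)\perp\mathbf 1$ and $|\mathcal R_k(x)|\le CD_{kk}\|x\|_\infty^2$. On the ball $\|x\|_\infty\le2C_1L/\sqrt N$, (A.2) gives
$$
\|\Gamma\mathcal R(x)\|_\infty\le CL^3/N=o(\delta).
$$
Thus $x\mapsto\Gamma\xi-\Gamma\mathcal R(x)$ maps this ball into itself. By Brouwer's theorem it has a fixed point $e$, which solves the likelihood equation. The log-likelihood is strictly concave modulo shifts, so we may take $\tilde\theta=\theta+e$.

Since $\|e-\Gamma\xi\|_\infty=o(\delta)$, (i) follows. Part (ii) for $k=m$ also follows when $d_m\ge NL^3$.

*Step 4: the update.* If $d_m<NL^3$, Assumption 4.1(b) gives $d_{mk}\le d_k/L$. In either case, therefore, $|\mathcal D_k|\ge(1-3/L)d_k$. Put $I_k=\sum_{l\in\mathcal D_k}p_{lk}(1-p_{lk})$, evaluated at $\theta$. Then $I_k\sigma_k^2=1+O(1/L)$ and
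$$
\operatorname{Var}(X_k\mid\text{pilot})=\hat\sigma_k^2I_k=1+O(\|e\|_\infty)=1+O(L^{-4}).
$$
This proves (iii).

Define a probability vector $\mu_k$ by $\mu_{kk}=0$ and $\mu_{kj}=I_k^{-1}\sum_{l\in\mathcal D_k}p_{lk}p_{lj}$ for $j\ne k$. Taylor expansion in (3.1) gives
$$
\bar\theta_k-\theta_k=e_k-\hat\sigma_k^2I_k(e_k-\mu_k^\top e)+O(\|e\|_\infty^2)=\mu_k^\top\Gamma\xi+o(\delta).
$$
By Assumption 4.1(b),
$$
\sum_j\frac{\mu_{kj}^2}{d_j}\le C\max_{j\ne k}\frac{d_{jk}}{d_jd_k}\le\frac{C}{NL^4}.
$$
Now (A.3) and a union bound give $\max_k|\mu_k^\top\Gamma\xi|\le C/(L\sqrt N)=o(\delta)$ with probability $1-o(1)$. This proves (ii). ∎

### A.2 Proof of Theorem 4.1

Condition on a pilot sample satisfying Lemma A.1. Since $\|\tilde\theta-\theta\|_\infty=O(w/L)$,
$$
r_m=r^\circ+\#\{k\in S:\theta_k>\theta_m\}.
$$
Whenever $\hat s=0$, we take $Z_n$ to be an auxiliary standard normal variable. This settles (i) when $|S|\le L^{11}$, so suppose that $|S|>L^{11}$.

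*Bias.* Each $X_k$ is a sum of independent centered terms of size $O(N^{-1/2})$. For $|\omega|\le\sqrt L$, its characteristic function satisfies
$$
\log\varphi_k(\omega)=-\frac{\omega^2}2\{1+O(L^{-4})\}+O\Big(\frac{|\omega|^3}{\sqrt N}\Big)=-\frac{\omega^2}{2}+O(\omega^2L^{-4}).
$$
As $T^2\le L$, it follows uniformly in $x$ that
$$
\mathbb E\psi(x+X_k)-G(Tx)=\int_{-1}^1g(u)\frac{e^{T^2u^2/2}\varphi_k(Tu)-1}{\mathrm iu}e^{\mathrm iTux}\,du=O(L^{-3}).\tag{A.4}
$$

*Variance.* For any bounded functions $f_k$,
$$
\operatorname{Var}\sum_kf_k(X_k)\le M\sum_k\operatorname{Var}f_k(X_k).\tag{A.5}
$$
This is the variance drop inequality (Madiman and Barron, 2007). To check it, take the Hoeffding decomposition in the independent winners. Each nonempty set of comparisons is contained in at most $M$ of the sets $\mathcal D_k$, so Cauchy–Schwarz gives (A.5) on each orthogonal component.

The definition of $\psi$ and the inequality $e^{au^2}-1\le u^2e^a$, valid for $a\ge 0$ and $|u|\le1$, give $\|\psi\|_\infty\le Ce^{T^2/2}$ and $\|\psi'\|_\infty\le CTe^{T^2/2}$. Hence $U^\pm(t)$ has standard deviation at most $C|S|^{1/2}e^{T^2/2}=C|S|L^{-5}$.

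*Proof of (i).* By (3.2), (A.4) and Lemma A.1(ii),
$$
\mathbb EU^+(\theta_m)\ge r_m-C|S|L^{-3},\qquad\mathbb EU^-(\theta_m)\le r_m+C|S|L^{-3}.
$$
We have $\hat\lambda\delta=|S|L^{-11/4}/2$ and $\theta_m\in\hat J$. Chebyshev's inequality therefore shows that, with probability $1-o(1)$,
$$
a^--\hat\lambda\delta\le r_m+\hat\lambda\theta_m\le a^++\hat\lambda\delta .
$$
On this event, $B=(a^++a^-)/2-r_m-\hat\lambda\bar\theta_m$ satisfies $|B|\le\hat b$.

If $d_m\ge NL^3$, let $\mathcal F$ contain the split and all the data. Otherwise let $\mathcal F$ be generated by the pilot sample and the comparisons not containing $m$, and put $Z_n=-X_m$. The Berry–Esseen theorem completes (i).

*Proof of (ii).* By (R2), $\hat\lambda=\lambda\{1+O(1/L)\}$. In particular, $|S|>L^{11}$, $T^2\sim\log\nu$ and $|S|L^{-3}=o(b)$.

Fix any sequence $t\in\hat J$ and put $x_k=(\bar\theta_k-t+\delta)/h$. Since $\delta=o(h)$ and $|\hat J|=o(w)$, (R2) gives
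$$
r^\circ+\#\{k\in S:x_k\ge0\}=r_m-\lambda(t-\theta_m)+o(b).
$$
Place mass $(\lambda h)^{-1}$ at each point $(x_k,\sqrt N\hat\sigma_k)$, $k\in S$. By (R3) and Lemma A.1, these measures converge vaguely to the product of Lebesgue measure and $F$. Their mass on each strip of unit width in $x$ is uniformly bounded, and the second coordinates stay in a compact subset of $(0,\infty)$.

The function $E=G-1_{[0,\infty)}$ is continuous away from zero and decays as in (3.2). Also $T/\sqrt L\asymp1$. Passing to subsequences on which this ratio converges, we obtain
$$
\sum_{k\in S}E\Big(\frac{T}{\sqrt L}\cdot\frac{x_k}{\sqrt N\hat\sigma_k}\Big)\sim\lambda h\,\frac{\pi\sqrt L}{T}\int v\,dF(v)=\frac{\pi\nu}{T}\sim b .
$$
The same argument applies to $U^-$. With (A.4), this gives
$$
\mathbb EU^\pm(t)=r_m-\lambda(t-\theta_m)\pm b+o(b)
$$
uniformly on $\hat J$.

To control the fluctuations, bound a supremum by the value at an endpoint plus the integral of the absolute derivative. Applying (A.5) to both terms and using (R1),
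$$
\mathbb E\sup_{\hat J}|U^\pm-\mathbb EU^\pm|\le C|S|L^{-5}\big(1+T\sqrt N|\hat J|\big)=O(|S|L^{-15/4})=o(b).
$$
Finally, $|\hat\lambda-\lambda||\hat J|=o(s+b)$. Thus $a^\pm=r_m+\hat\lambda\theta_m\pm b+o_P(s+b)$, which proves the claims for $B$ and $\hat b$. If $d_m<NL^3$, then $\hat s\sim s$. Otherwise $\hat s=0$ and $s=o(b)$. ∎

### A.3 Honesty and part (i) of Theorems 4.2 and 4.4

The probability $\mathbb P(|sZ+B|>q)$ is nondecreasing in $|B|$. Conditioning on $\mathcal F$ in Theorem 4.1(i) therefore proves that (3.4) is honest.

For (3.3), condition on both $\sigma$-fields. The two noise terms are independent, and Kolmogorov errors add under convolution. Also $|B_1-B_2|\le\hat b_1+\hat b_2$ with probability $1-o(1)$. This proves that the test is honest.

The limits for power and length follow from Theorem 4.1(ii) and the continuity of $q_\alpha$. ∎

## B Undetectable Tiers

Fix a regular sequence $\theta^0$ and a sequence $t=\theta_m^0+O(N^{-1/2})$. In Appendices B and C, $\sigma_k$ means $\sigma_k(\theta^0)$. Put
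$$
\tau=L/\sqrt N,\qquad\rho(t)=r_m(\theta^0)-\lambda(t-\theta_m^0),\qquad V=\{k\ne m:|\theta_k^0-t|\le w\}.
$$
Then $|V|=O(\lambda w)=\nu^{1+o(1)}$.

Let $\phi_k$ be the $N(\theta_k^0,\tau^2)$ density. Under the prior $\Pi_t$, we have $\theta_m=t$, and the other scores are independent with densities $\phi_k$. Since $w/\tau=L$, the event $\|\theta-\theta^0\|_\infty>w$ has probability smaller than any power of $1/n$.

### B.1 The continuous prior

**Lemma B.1.** *There are sets $\mathcal G_n$ with $\Pi_t(\mathcal G_n)\to1$ such that every sequence $\theta\in\mathcal G_n$ is a neighbor of $\theta^0$ with $r_m(\theta)=\rho(t)+o(b)$. Moreover,*
$$
\sum_{k\in V}\sigma_k\phi_k(t)\sim\nu,\tag{B.1}
$$
*and this remains true if the sum is restricted to $|\theta_k^0-t|\le\tau L^{1/4}$.*

**Proof.** For an interval $J$,
$$
\mathbb E\sum_{k\ne m}f(\sqrt N\sigma_k)1(\theta_k\in J)=\mathbb E_Z\sum_{k\ne m}f(\sqrt N\sigma_k)1(\theta_k^0\in J-\tau Z).
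$$
Truncate at $\tau|Z|\le w$ and use the regularity of $\theta^0$ on a larger window. This gives (R2) and (R3) in expectation, with standard errors evaluated at $\theta^0$. By the symmetry of $Z$, the same calculation gives $\mathbb Er_m=\rho(t)+o(b)$.

All these sums have variance $O(\lambda w)$. Restrict the endpoints of $J$ to a grid of mesh $h/L$, which leaves polylogarithmically many intervals. Since $\lambda h\ge n^c$, Chebyshev's inequality makes all deviations $o_P(\lambda h)$ simultaneously. Any other interval differs from a grid interval within at most two cells, and these contain $o_P(\lambda h)$ scores.

On the event $\|\theta-\theta^0\|_\infty\le w$, (R1) is inherited and $\sigma_k(\theta)=\sigma_k\{1+O(w)\}$. A diagonal argument over integer $K$ and a countable uniformly dense family of Lipschitz functions $f$ produces $\mathcal G_n$.

For (B.1), group the $\theta_k^0$ into intervals of length $h$. Within each group, $\phi_k(t)$ varies by a factor $\exp\{O(hw/\tau^2)\}=1+o(1)$. By (R3) with $f(v)=v$, the sum is $\nu\{1+o(1)\}$ times a Riemann sum for a normal density. With either range of summation, that Riemann sum tends to one. ∎

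### B.2 A product experiment

Partition $V$ into $\lceil L\rceil$ classes so as to minimize the sum of $d_{jk}$ over pairs in the same class, as in Lovász (1966). Moving one item to another class cannot lower this sum. Hence each $k\in V$ shares at most $(M-1)d_k/L=O(N/L)$ comparisons with members of its own class.

Realize every comparison as a race. Item $k$ receives an independent exponential time $\mathcal E_{lk}$ of rate $e^{\theta_k}$, and the smallest time wins. Fix one class and condition on all scores outside it. For each $k$ in the class, let $Y_k$ consist of:

- the indicator $y_{lk}=1(c_l=k)$, for each comparison in which $k$ is the only member of the class;
- the time $\mathcal E_{lk}$, for each of the $O(N/L)$ other comparisons containing $k$.

Given the scores, the $Y_k$ are independent, and the law of $Y_k$ involves no class score other than $\theta_k$.

The law of the actual data given $(Y_k)$ does not involve the class scores at all. In a comparison of the first kind that $k$ loses, the winner follows the Luce law on the remaining items. In a comparison of the second kind, only the times of outside items remain to be drawn.

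Under $\Pi_t$, the joint density of $(\theta_k,Y_k)$ is
$$
f_k(x,Y_k)=\phi_k(x)\prod_{\text{first kind}}\frac{e^{xy_{lk}}\,z_l^{1-y_{lk}}}{e^x+z_l}\prod_{\text{second kind}}\exp(x-e^x\mathcal E_{lk}),\tag{B.2}
$$
where $z_l=\sum_{j\in A_l\setminus\{k\}}e^{\theta_j}$.

### B.3 The lattice prior

Fix $\epsilon\in(0,1)$, and put $T_\epsilon=(1+\epsilon)\sqrt{\log\nu}$ and $\ell_k=2\pi\sigma_k/T_\epsilon$. Define $\Pi_t'$ in the same way as $\Pi_t$, except that for $k\in V$ the score $\theta_k$ lies on the lattice $t+\ell_k\mathbb Z$, with masses proportional to $\phi_k$. The event $\|\theta-\theta^0\|_\infty>w$ remains negligible to every polynomial order.

Let $\bar r_m(\theta)=1+\#\{k\ne m:\theta_k\ge\theta_m\}$.

**Proposition B.2.** *The laws of the data under $\Pi_t$ and $\Pi'_t$ are within total variation distance $o(1)$. Under $\Pi_t'$,*
$$
r_m=\rho(t)-\frac b{1+\epsilon}+o_P(b),\qquad\bar r_m=\rho(t)+\frac b{1+\epsilon}+o_P(b).\tag{B.3}
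$$

**Proof.** *The ranks.* Since $\int|\phi_k''|=O(\tau^{-2})$, the trapezoidal rule gives
$$
\Pi_t'(\theta_k>t)=\Pi_t(\theta_k>t)-\tfrac12\ell_k\phi_k(t)+O(h^2/\tau^2).
$$
The same formula holds for $\Pi_t'(\theta_k\ge t)$ with the minus sign replaced by a plus. The errors sum to $O(\lambda wh^2/\tau^2)=o(b)$. By (B.1), $\frac12\sum_{k\in V}\ell_k\phi_k(t)\sim b/(1+\epsilon)$. Both counts have variance $O(\lambda w)=o(b^2)$, which proves (B.3).

*One item.* Fix a class, and fix outside scores within $w$ of their values in $\theta^0$. For $k$ in the class, let
$$
\Lambda_k=\frac{\ell_k\sum_{j\in\mathbb Z}f_k(t+j\ell_k,Y_k)}{\int f_k(x,Y_k)\,dx}.
$$
All expectations below are under the continuous prior. The likelihood ratio of $Y_k$ under the two priors is $\Lambda_k/\mathbb E\Lambda_k$.

The function $f_k(\cdot,Y_k)$ is analytic in the strip $|\operatorname{Im}x|\le1$ and has Gaussian decay there. Poisson summation gives
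$$
\Lambda_k-1=\sum_{j\ne0}\mathbb E\big[e^{2\pi\mathrm ij(\theta_k-t)/\ell_k}\mid Y_k\big].
$$
For $j>0$, move the contour of integration up by $y=T_\epsilon\sigma_k=O(\sqrt{L/N})$. The terms with $j<0$ are complex conjugates of these. By conditional Jensen, the $j$th term has $L^2$ norm at most $e^{-|j|T_\epsilon^2}\mathcal K^{1/2}$, where
$$
\mathcal K=\mathbb E\left|\frac{f_k(\theta_k+\mathrm iy,Y_k)}{f_k(\theta_k,Y_k)}\right|^2 .
$$

Given $\theta_k$, the factors of (B.2) contribute to $\mathcal K$ as follows.

- The prior contributes $e^{y^2/\tau^2}=1+o(1)$.
- Each exponential time contributes $\{1-2(1-\cos y)\}^{-1}$. There are $O(N/L)$ of them, so their product is $O(1)$.
- An indicator with success probability $p$ contributes
$$
\{1-2p(1-p)(1-\cos y)\}^{-1}\le\exp\{p(1-p)y^2(1+y^2)\}.
$$

If $|\theta_k-\theta_k^0|\le w$, then $\sum p(1-p)\le\sigma_k^{-2}\{1+O(w)\}$. Because $L(w+y^2)\to0$, the indicators then contribute at most $e^{T_\epsilon^2+o(1)}$. Otherwise they contribute at most $e^{CL}$, and this case has probability at most $2e^{-L^2/2}$. Thus $\mathcal K\le Ce^{T_\epsilon^2}$.

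Summing over $j$ gives $\|\Lambda_k-1\|_2\le Ce^{-T_\epsilon^2/2}$. The $\chi^2$ divergence between the two laws of $Y_k$ is therefore
$$
\frac{\operatorname{Var}\Lambda_k}{(\mathbb E\Lambda_k)^2}\le C\nu^{-(1+\epsilon)^2}.
$$

*All items.* Pass from $\Pi_t$ to $\Pi_t'$ one class at a time. At each step the outside scores have the same law before and after the change, and we condition on them. By the product structure and data processing, the step changes the law of the data in total variation by at most
$$
\Big\{\big(1+C\nu^{-(1+\epsilon)^2}\big)^{|V|}-1\Big\}^{1/2}+O(n^{-1})\le\nu^{-\epsilon+o(1)}.
$$
There are $\lceil L\rceil$ steps, so the total tends to zero. ∎

We use Proposition B.2 together with the following observation.

**Breaking ties.** Let $\theta$ be an interior point of $\Theta$, and let $r$ be an integer with $r_m(\theta)\le r\le\bar r_m(\theta)$. Then $\theta$ is a limit of tie-free vectors in $\Theta$ at which item $m$ has rank $r$. For each $n$, the law of the data is continuous in $\theta$. Any bound on a probability that holds whenever the rank is $r$ therefore also holds at $\theta$.

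## C Proofs of the Lower Bounds

### C.1 The limit experiment

Consider the joint law of $(\theta_k)_{k\ne m}$ and the data. Uniformly over bounded $u$, Taylor expansion gives the log-likelihood ratio of $\Pi_{t-u\sigma_m}$ to $\Pi_t$ as
$$
uZ_n-u^2/2+o_P(1),\qquad Z_n=-\sigma_m\sum_l\{1(c_l=m)-p_{lm}(\theta)\}\Rightarrow N(0,1).\tag{C.1}
$$
Here we used $\sigma_m(\theta)/\sigma_m\to1$ and $d_m\sigma_m^3\to0$.

Let $\zeta_n$ be any statistic with values in $[-\infty,\infty]$. Along a subsequence, $(\zeta_n,Z_n)$ converges under $u=0$ to some $(\zeta,Z)$. By Le Cam's third lemma (van der Vaart, 1998, Theorem 6.6), it then converges under every $u$ to this law tilted by $e^{uZ-u^2/2}$. In the limit, $Z\sim N(u,1)$, and the law of $\zeta$ given $Z$ does not depend on $u$.

### C.2 Proof of Theorem 4.2(ii)

Apply Appendix B to each sample, with independent priors. Suppose that $|\rho_1(t_1)-\rho_2(t_2)|\le(1-\epsilon)b$. Since $1-\epsilon<1/(1+\epsilon)$, (B.3) shows that under the lattice priors the two ranges $[r_m,\bar r_m]$ share an integer with probability tending to one. Breaking ties and applying Proposition B.2, we find that every honest test satisfies
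$$
\mathbb P_{\Pi_{t_1}\otimes\Pi_{t_2}}(\text{reject})\le\alpha+o(1).\tag{C.2}
$$

If $\Delta_*<b_*$, take $t_i=\theta_{im}^0$ and a small $\epsilon$. By (C.2), some pair in the sets of Lemma B.1 has rejection probability at most $\alpha+o(1)$. Its rank difference is $\Delta+o(b)$.

Now let $\Delta_*\ge b_*$. If $s_*=0$, then $\beta_*=1$ and there is nothing to prove, so suppose that $s_*>0$. Since $|\Delta|=O(\sum_i\lambda_iN_i^{-1/2})$, we can choose $t_i^c=\theta_{im}^0+O(N_i^{-1/2})$ with $\rho_1(t_1^c)=\rho_2(t_2^c)$. Set
$$
t_1(u)=t_1^c-u\sigma_{1m}\frac{s_1}s,\qquad t_2(u)=t_2^c+u\sigma_{2m}\frac{s_2}s .
$$
Then $\rho_1(t_1(u))-\rho_2(t_2(u))=us$. The product experiment satisfies (C.1) with $Z_n=(s_1Z_{1n}-s_2Z_{2n})/s$.

By Section C.1, every subsequence has a further subsequence on which the rejection probabilities converge to the power function $\beta(u)$ of a test based on $N(u,1)$. By (C.2), $\beta(u)\le\alpha$ at $u=0$ and for $|u|<u_0:=b_*/s_*$. Continuity gives $\beta(\pm u_0)\le\alpha$.

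Let $u_1=\Delta_*/s_*\ge u_0$. The likelihood ratio of the equal mixture of $N(\pm u_1,1)$ to that of $N(\pm u_0,1)$ is proportional to $\cosh(u_1z)/\cosh(u_0z)$, which is nondecreasing in $|z|$. The Neyman–Pearson lemma gives
$$
\tfrac12\{\beta(u_1)+\beta(-u_1)\}\le\mathbb P\{|N(u_1,1)|>q_\alpha(1,u_0)\}=\beta_* .
$$
So, along the full sequence, the average rejection probability under the priors indexed by $\pm u_1$ is at most $\beta_*+o(1)$. Some pair in the corresponding sets of Lemma B.1 satisfies the same bound. Its absolute rank difference is $u_1s+o(b)=|\Delta|+o(s+b)$. ∎

### C.3 Proof of Theorem 4.3

Use the prior $\Pi_t$ with $t=\theta_m^0$ independently in each sample, and consider one sample. Fix $\eta\in(0,\min(\epsilon,1))$ and put $x_k=(1-\eta)\sigma_k\sqrt{2\log\nu}$.

Call $k\in V$ *close* if $|\theta_k-t|<x_k$. For $|\theta_k^0-t|\le\tau L^{1/4}$, the density $\phi_k$ varies by a factor $1+o(1)$ over this range. By (B.1) and Chebyshev's inequality, each side of $t$ has at least $\{1-\eta-o_P(1)\}\nu\sqrt{2\log\nu}$ close items.

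Call $k$ *doubtful* if both events $\theta_k>t$ and $\theta_k<t$ have probability at least $\nu^{\eta-1}$, given $Y_k$ and the scores outside its class.

*Almost all close items are doubtful.* Given scores within $w$ of $\theta^0$, consider
$$
\log\frac{f_k(\theta_k-x_k,Y_k)}{f_k(\theta_k,Y_k)} .
$$
The indicators in (B.2) contribute a mean of at least $-\{1+o(1)\}x_k^2/(2\sigma_k^2)$. The exponential times contribute a mean of $O(1)$, and the prior contributes $O(x_kw/\tau^2)=O(\sqrt L)$. The variance is $O(L)$. Fix $\gamma$ with $(1-\eta)^2<\gamma<1-\eta$. By Chebyshev's inequality, the density ratio is at least $\nu^{-\gamma}$ with probability $1-O(1/L)$.

Let $\mathcal B$ be the event that the conditional probability of $\theta_k<t$ is below $\nu^{\eta-1}$. The substitution $x\mapsto x-x_k$ gives
$$
\mathbb P\big(t<\theta_k<t+x_k,\ \text{ratio}\ge\nu^{-\gamma},\ \mathcal B\big)\le\nu^\gamma\,\mathbb P(\theta_k<t,\ \mathcal B)\le\nu^{\gamma+\eta-1}.
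$$
Also, the probability that $\theta_k>t$ occurs while its conditional probability is below $\nu^{\eta-1}$ is at most $\nu^{\eta-1}$. The same bounds hold on the other side of $t$. The expected number of close items that are not doubtful is thus
$$
O(\nu/\sqrt L)+O(|V|\nu^{\gamma+\eta-1})=o(\nu).
$$

*Few doubtful items can be declared.* Fix a class. Condition on its variables $(Y_k)$, the outside scores, both data sets and any randomization. By Section B.2, the class scores remain independent, with the conditional laws used above. If at least $\nu^{1-\eta/2}$ doubtful items of the class are declared, then all declarations are correct with conditional probability at most $\exp(-\nu^{\eta/2})$.

Take a union bound over the classes. Outside an event of probability $o(1)$, if all declarations are correct, then only $o(\nu)$ doubtful items are declared.

When the declarations are correct, $r_m-(1+|C^+|)$ is the number of undeclared better items, and $n-|C^-|-r_m$ is the number of undeclared worse items. Hence, with probability at least $1-\alpha-o(1)$, both intervals extend at least $\{1-\eta-o(1)\}\nu_i\sqrt{2\log\nu_i}$ on each side of their true ranks. These ranks differ by $\Delta+o_P(b)$ and $\eta<\epsilon$, so the intervals overlap. Lemma B.1 supplies the required pair of neighbors. ∎

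### C.4 Proof of Theorem 4.4(ii)

Take $t(u)=\theta_m^0-u\sigma_m$, so that $\rho(t(u))=r_m(\theta^0)+us$. By the hypothesis and Lemma B.1, the half-length is at most $x(s+b)$ with probability tending to one under $\Pi_{t(u)}$. By Proposition B.2 and breaking ties, each of the two integers nearest to $\rho(t(u))\pm(1-\epsilon)b$ is covered with probability at least $1-\alpha-o(1)$.

Let $\zeta_n$ be the midpoint of the interval minus $r_m(\theta^0)$, divided by $s+b$. Pass to the limit as in Section C.1, and then let $\epsilon\downarrow0$. The events involved are closed, so for every $u$ and both signs,
$$
\mathbb P_u\big(|\zeta-us_*\pm b_*|\le x\big)\ge1-\alpha.\tag{C.3}
$$
If $s_*=0$, the two events intersect, and hence $x\ge b_*=q_\alpha(0,b_*)$.

If $s_*>0$, average (C.3) over the two signs and over $u\sim N(0,K^2)$. Given $(Z,\zeta)$, the variable $us_*$ is normal with standard deviation $s_K=s_*K/\sqrt{1+K^2}$. Put $f(v)=\mathbb P\{|N(v,s_K^2)|\le x\}$. For some real $v$, it follows that
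$$
\tfrac12\{f(b_*-v)+f(b_*+v)\}\ge1-\alpha .
$$
Both terms are at least $1-2\alpha>1/2$, which forces $|b_*\pm v|\le x$. Differentiating twice shows that $f$ is concave on $[-x,x]$. Therefore $f(b_*)\ge1-\alpha$, that is, $x\ge q_\alpha(s_K,b_*)$. Letting $K\to\infty$ completes the proof. ∎
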